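\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathcal A}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\node}[1]{\langle #1\rangle}

\title{Communication Lower Bounds in BSP\\ for General DAGs with Recomputation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The switching potential theorem of Bilardi, Scquizzato, and Silvestri bounds from below the communication needed to evaluate a DAG in the bulk-synchronous parallel (BSP) model. It requires equal in-degree and out-degree at internal nodes, it forbids recomputation, and it never certifies more than the cost of a permutation network. We remove these three limitations in the same model, where a message carries the value of one node.

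We give two lower bounds for arbitrary DAGs, valid with recomputation, in terms of a flow of input-output paths and of the share of inputs or outputs held by a processor. The first is attained with equality by an infinite family of DAGs, and the second can exceed the cost of a permutation network. We also show that the original bound survives recomputation unchanged if inputs are not replicated.

We give two applications, for $2\le p\le n$ processors and $n$ unreplicated inputs, at most half of them on any processor. Every merging network and every cyclic shift network requires communication $\Omega(n\log n/(p\log(2n/p)))$. For $p$ a power of two, we determine within an absolute constant the communication complexity of every connected network made of butterfly stages, including bitonic sort.
\end{abstract}

\section{Introduction}

A processor that needs a value computed elsewhere can either receive it or compute it again. When communication is the scarce resource, the second option is attractive, and a lower bound that excludes it does not tell us whether an algorithm is optimal. We study lower bounds that account for both options in the BSP model~\cite{Valiant90}.

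Our metric is the \emph{BSP communication complexity} $H$. Each superstep is charged the largest number of messages that one processor sends or receives, and $H$ is the total charge. The computation is described by a directed acyclic graph (DAG). The algorithm chooses where, when, and how many times each node is evaluated, and how the values are routed. We relate $H$ to the way in which a random input-output path spreads through the DAG.

\subsection{Previous Work}

Our starting point is the main theorem of Bilardi, Scquizzato, and Silvestri~\cite{BSS}. In a \emph{switching DAG}, each internal node has equal in-degree and out-degree. If $N$ arcs leave the inputs, then every partition of the arcs into input-output paths matches these $N$ arcs with the $N$ arcs that enter the outputs. The \emph{switching potential} $\gamma$ counts the permutations so obtained. Let $\Delta$ be the maximum out-degree, and suppose that the outputs of each of the $p$ processors have total in-degree at most $U$. Theorem~1 of~\cite{BSS} states that, \emph{without recomputation},\footnote{We write $\log$ for the binary logarithm and $[x]$ for $\{1,\dots,x\}$.}
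\begin{equation}\label{eq:bss}
H\ \ge\
\begin{cases}
\dfrac{\log(\gamma/(U!)^{N/U})}{\Delta p\log(N/p)} & \text{if } p\le N/e,\\[3mm]
\dfrac{e\log(\gamma/(U!)^{N/U})}{\Delta N\log e} & \text{otherwise.}
\end{cases}
\end{equation}
This leads to tight bounds for the fast Fourier transform (FFT) and for permutation networks. Since $\gamma\le N!$, a larger bound for the periodic balanced sorting network is obtained in~\cite{BSS} only by treating its blocks separately, under a balance hypothesis on every block. The authors ask whether their bounds hold with recomputation. They also conjecture that $\log\gamma=\Omega(n\log n)$ for all $n$-input merging networks and cyclic shift networks, which would bring these networks within the reach of~\eqref{eq:bss}.

Some general techniques do allow recomputation, notably dominators~\cite{HongK81} and, for sequential I/O, DAG visits~\cite{BilardiD22}. In BSP, the dominator argument counts the messages received by a single processor. It therefore misses the cost that arises when different processors are the bottleneck at different times, and it is not tight even for the FFT~\cite{BSS}. Further bounds for specific computations appear in~\cite{ScquizzatoS14}. Among recent results, Dong et al.~\cite{DongWY26} determine the total communication of oblivious permuting and sorting for $p=o(n^{1/3})$, and Dinh et al.~\cite{Dinh26} apply entropy inequalities to sparse matrix multiplication.

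We draw on several earlier ideas. Pippenger and Valiant~\cite{PippengerV76} used systems of disjoint paths to bound the size of shifters and of monotone merging circuits; for entropy arguments in this line, see~\cite{Pippenger77,MiltersenPT96}. Path routings yield I/O bounds without recomputation in~\cite{ScottHS15}, and chains of dependencies are followed through redundant computations in~\cite{Koch97}. Closest to our first theorem is the counting lemma of Amir et al.~\cite[Lemma~1]{Amir22} for reconfigurable networks, which identifies a route by the time slots in which it moves. We use an entropy form of this count, after showing that it applies to DAG evaluation with recomputation.

\subsection{Overview of Results}

A \emph{flow} gives nonnegative weights to the input-output paths of a DAG, so that the paths through any non-output node weigh at most $1$. Its \emph{size} $F$ is the total weight. Let $X$ and $Y$ be the first and last node of a path drawn with probability proportional to its weight. The \emph{mixing potential} of the flow is
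\[
\mu=F\cdot 2^{-I(X;Y)},
\]
where $I$ denotes mutual information. It is large when the DAG carries many paths whose origin says little about their destination. Let $\beta(x)$ be the binary entropy of $\min\{x,1/2\}$. For each output we fix one processor that evaluates it, and say that this processor \emph{delivers} it.

\begin{theorem}\label{thm:potential}
Let $\A$ evaluate an arbitrary DAG, possibly with recomputation, on a BSP with $p$ processors. Consider a flow of size $F$ and mixing potential $\mu$, and assume one of the following.
\begin{enumerate}
\item[(a)] Inputs are not replicated, and the paths that end at the outputs delivered by any one processor weigh at most $W$.
\item[(b)] Inputs may be replicated, and the paths that start at the inputs initially held by any one processor weigh at most $W$.
\end{enumerate}
Then
\[
H_\A\ \ge\ \frac{\log(\mu/W)}{\beta(p/F)}.
\]
In particular, $H_\A\ge k\log(\mu/W)/\log(ek)$, where $k=\max\{1,F/p\}$.
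\end{theorem}

Degrees play no role in this bound. It holds with equality on a suitable DAG whenever $p\ge2$ is a power of two and $F/p\ge2$ is an integer (Proposition~\ref{prop:exact}). A large switching potential implies a large mixing potential (Proposition~\ref{prop:gamma}), so Theorem~\ref{thm:potential} gives a bound of the form~\eqref{eq:bss}. A counting version of the proof preserves the constants as well, and answers the question of~\cite{BSS} for their main theorem.

\begin{theorem}\label{thm:switching}
Bound~\eqref{eq:bss} holds for every BSP algorithm that evaluates a switching DAG, possibly with recomputation, provided that inputs are not replicated and that the outputs delivered by each processor have total in-degree at most $U$.
\end{theorem}

Both theorems look only at the two ends of a path, and neither can see that a deep DAG mixes its data many times. Our second parameter, the \emph{mixing length}, does. Informally, a flow has mixing length $L$ at scale $k$ if the nodes can be given heights from $0$ to $L$ so that a random path, followed backward through a drop in height $D>k$, hits any prescribed node with probability at most $1/D$. Definition~\ref{def:length} gives the details.

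\begin{theorem}\label{thm:length}
Let $\A$ evaluate an arbitrary DAG, possibly with recomputation, on a BSP with $p$ processors, each initially holding at most $q$ inputs, which may be replicated. If a flow of size $F$ has mixing length $L$ at scale $k=\max\{1,F/p\}$, then
\[
H_\A\ \ge\ L/40-q.
\]
\end{theorem}

In the following applications recomputation is allowed, $2\le p\le n$, the $n$ inputs are not replicated, and no processor holds more than half of them.

Theorem~\ref{thm:potential} gives $H=\Omega(n\log n/(p\log(2n/p)))$ for every cyclic shift network and every merging network, and indeed for every min/max circuit that merges (Theorem~\ref{thm:merge}). This is the communication bound at which the conjectures of~\cite{BSS} aim. We obtain it without deciding the conjectures themselves.

Theorem~\ref{thm:length} is tight for a whole class of DAGs. For $p$ a power of two, it determines within an absolute constant the complexity of every connected network made of butterfly stages, in any number and order (Theorem~\ref{thm:xor}). For the bitonic and the periodic balanced sorting networks the complexities are, respectively,
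\begin{equation}\label{eq:sorters}
\Theta\!\left(\frac{n\log n\,\log p}{p\log(2n/p)}\right)
\qquad\text{and}\qquad
\Theta\!\left(\min\left\{n,\ \frac{n\log^2 n}{p\log(2n/p)}\right\}\right).
\end{equation}

\subsection{Paper Organization}

Section~\ref{sec:models} gives the definitions, and Section~\ref{sec:trace} associates a sequence of messages with each path of the DAG. Theorems~\ref{thm:potential} and~\ref{thm:switching} are proved in Section~\ref{sec:potential}, and Theorem~\ref{thm:length} in Section~\ref{sec:length}. Section~\ref{sec:applications} contains the applications, Section~\ref{sec:io} treats a parallel I/O model, and Section~\ref{sec:conclusions} lists open questions.

\section{Models of Computation}\label{sec:models}

\subsection{The BSP Model}

Let $G=(V,E)$ be a DAG without isolated nodes. Its sources are the \emph{inputs} and its sinks are the \emph{outputs}. There are $p$ processors with unbounded local memories. Each input is initially held by at least one processor; if it is always exactly one, the inputs are \emph{not replicated}.

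An execution is a sequence of supersteps. During a superstep, a processor may repeatedly evaluate any non-input node whose predecessors it holds, after which it holds that node too. It may also send messages. A message has one receiver and carries one node held by the sender; the receiver holds this node from the next superstep on. Any other messages only add to the cost and will be ignored. A node may be evaluated any number of times, and each output must be evaluated at least once.

The \emph{degree} $h_j$ of superstep $j$ is the least integer such that no processor sends more than $h_j$ messages or receives more than $h_j$ messages in it. We set $H=H_\A=\sum_j h_j$. Our lower bounds hold for each execution separately, so the schedule may depend on the data or on random choices.

\subsection{Flows}

Unless stated otherwise, a path goes from an input to an output. We write $\Ent$ for Shannon entropy in bits.

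\begin{definition}
A \emph{flow} assigns a weight $f(\pi)\ge0$ to each path $\pi$, so that $\sum_{\pi\ni v}f(\pi)\le1$ for every non-output node $v$, and $F=\sum_\pi f(\pi)>0$. Its \emph{random path} $\Pi$ has distribution $f/F$. If $X$ and $Y$ are the first and last node of $\Pi$, the \emph{mixing potential} is $\mu=F2^{-I(X;Y)}$.
\end{definition}

For example, given $w$ systems of node-disjoint paths, we obtain a flow by letting each system contribute weight $1/w$ to each of its paths.

\begin{definition}\label{def:length}
A flow has \emph{mixing length $L$ at scale $k$} if there is a function $\lambda:V\to[0,L]$ with the following properties.
\begin{enumerate}
\item On every path of positive weight, $\lambda$ is $0$ at the input and $L$ at the output, and $0\le\lambda(v)-\lambda(u)\le k$ for each arc $(u,v)$.
\item Let $\sigma$ be a suffix of a path of positive weight, and let $v$ be its first node. For every node $u$ with $\lambda(v)-\lambda(u)>k$,
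\[
\Pr[\,u\in\Pi\mid \Pi\text{ ends with }\sigma\,]\ \le\ \frac1{\lambda(v)-\lambda(u)}.
\]
\end{enumerate}
\end{definition}

\section{The Trace of a Path}\label{sec:trace}

The proof of~\eqref{eq:bss} moves envelopes forward through the computation, and their number is no longer conserved if a node is evaluated twice. We move backward instead. However many copies of a value exist, each copy has one origin.

Fix an execution. As in~\cite[Lemma~2]{BSS}, the messages of superstep $j$ form a bipartite multigraph of maximum degree $h_j$, which splits into $h_j$ matchings. Number all these matchings from $1$ to $H$, in the order of the supersteps, and call the number of its matching the \emph{slot} of a message. In each slot, a processor sends at most one message and receives at most one.

\begin{definition}
Let $\pi=(v_0,\dots,v_\ell)$ be a path, and let $B(\pi)$ be the processor that delivers $v_\ell$. The \emph{trace} of $\pi$ is a sequence of states $(P,v_i)$, starting from $(B(\pi),v_{\ell-1})$. The step from $(P,v_i)$ depends on how $P$ first came to hold $v_i$.
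\begin{enumerate}
\item If $P$ evaluated $v_i$, the next state is $(P,v_{i-1})$.
\item If $P$ received $v_i$ from $P'$, the next state is $(P',v_i)$, and $\pi$ \emph{uses} that message.
\item If $P$ held $v_i$ initially, so that $i=0$, the trace stops and we set $A(\pi)=P$.
\end{enumerate}
We denote by $S(\pi)\subseteq[H]$ the set of slots of the messages used by $\pi$.
\end{definition}

In every state $(P,v)$, processor $P$ does hold $v$ at some time. Each step leads to an earlier acquisition, so the trace stops.

\begin{lemma}\label{lem:trace}
Traces have the following properties.
\begin{enumerate}
\item[(i)] The slots of the messages used decrease strictly along a trace.
\item[(ii)] The set $S(\pi)$ and either one of $A(\pi)$ and $B(\pi)$ determine the other.
\item[(iii)] For $i<\ell$, the trace up to its first state with node $v_i$ depends only on $(v_i,\dots,v_\ell)$.
\item[(iv)] In any flow, the paths that use a given slot weigh at most $p$. Those that use some message sent by a given processor weigh at most $H$, and the same holds for messages received.
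\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that the trace uses a message sent by $P'$ in superstep $j$. The next message used, if any, was available to $P'$ in superstep $j$, and so was sent in an earlier superstep. This gives (i).

The messages used form a chain from $A(\pi)$ to $B(\pi)$, and a message is determined by its slot together with either its sender or its receiver. Hence the chain can be rebuilt from either end by reading $S(\pi)$ in increasing or decreasing order. This gives (ii). Property (iii) is immediate from the definition.

A message is used only by paths through the node it carries, and never if this node is an output. These paths weigh at most $1$. A slot has at most $p$ messages, and a processor sends at most $H$ and receives at most $H$. This gives (iv).
\end{proof}

\section{The Mixing Potential Technique}\label{sec:potential}

The set $S(\Pi)$ has small entropy, because each slot is used with small probability. Yet it suffices to locate one end of $\Pi$ from the other. Theorem~\ref{thm:potential} compares these two facts.

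Let $g(x)=\log(ex)/x$, which is decreasing for $x\ge1$. The binary entropy of $1/x$ is at most $g(x)$, and $g(2)>1$. Therefore
\begin{equation}\label{eq:beta}
\beta(1/x)\le g(\max\{1,x\})\qquad\text{for all }x>0.
\end{equation}

\begin{lemma}\label{lem:entropy}
For a flow of size $F$, we have $\Ent(S(\Pi))\le H\beta(p/F)$.
\end{lemma}

\begin{proof}
The set $S(\Pi)$ is described by $H$ bits. By Lemma~\ref{lem:trace}(iv), each is $1$ with probability at most $p/F$, and so has entropy at most $\beta(p/F)$. The claim follows by subadditivity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:potential}]
Write $S$, $A$, and $B$ for $S(\Pi)$, $A(\Pi)$, and $B(\Pi)$.

In case (a), $B$ is a function of $Y$ and takes no value with probability above $W/F$. Also, $A$ is a function of $X$, so Lemma~\ref{lem:trace}(ii) shows that $B$ is a function of $(X,S)$. Hence
\[
\log(F/W)\le\Ent(B)=I(X;B)+\Ent(B\mid X)\le I(X;Y)+\Ent(S).
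\]

In case (b), conditioning on $A=P$ confines $X$ to the inputs initially held by $P$, a set of unconditional probability at most $W/F$. The relative entropy of the conditional law of $X$ with respect to its unconditional law is thus at least $\log(F/W)$. The average of these relative entropies is $I(X;A)$. Since $A$ is a function of $(Y,S)$,
\[
\log(F/W)\le I(X;A)\le I(X;Y,S)\le I(X;Y)+\Ent(S).
\]

In both cases $\log(\mu/W)\le\Ent(S)$. Lemma~\ref{lem:entropy} gives the first bound, and~\eqref{eq:beta} gives the second.
\end{proof}

The parameter $W$ disappears if we keep only the paths whose ends lie on different processors. For unreplicated inputs, call a path \emph{remote} if its input is not initially held by the processor that delivers its output.

\begin{corollary}\label{cor:remote}
Suppose that inputs are not replicated. If a flow of size $F$ and mixing potential $\mu$ consists of remote paths, and $k=\max\{1,F/p\}$, then
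\[
H\ \ge\ \frac{k\log\mu}{2\log(ek)}.
\]
\end{corollary}

\begin{proof}
A remote path $\pi$ uses a message received by $B(\pi)$. By Lemma~\ref{lem:trace}(iv), hypothesis (a) holds with $W=H$. Moreover $H\ge1$ and $F\le pH$, so $H\ge k$ and $\log H\le Hg(H)\le Hg(k)$. Theorem~\ref{thm:potential} now gives $\log\mu\le Hg(k)+\log H\le2Hg(k)$.
\end{proof}

\begin{proposition}\label{prop:exact}
For all integers $k\ge2$ and $d\ge1$, there are a switching DAG, a flow, and an algorithm with $p=2^d$, $F=kp$, and $W=k$, for which $H=\log(\mu/W)/\beta(p/F)=d$.
\end{proposition}

\begin{proof}
The nodes are the triples $\node{z,i,l}$ with $z\in\{0,1\}^d$, $i\in[k]$, and $0\le l\le d+1$. For $l\le d$, the successors of $\node{z,i,l}$ are the $k$ nodes $\node{z',j,l+1}$, $j\in[k]$. Here $z'$ is $z$ with bit $l$ flipped if $i=1$ and $l\ge1$, and $z'=z$ otherwise. All nonzero in-degrees and out-degrees equal $k$. Assign to processor $z$ the nodes with first coordinate $z$. For each $l\in[d]$ it sends one value and receives one, so $H=d$.

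Give each path weight $k^{-(d+1)}$. Every node then carries weight $1$, so $F=kp$, $W=k$, and $\Ent(Y)=\log F$. The second coordinates of the nodes of $\Pi$ are independent and uniform. Given $X$, each bit of $z$ is therefore flipped independently with probability $1/k$, and the second coordinate of $Y$ is uniform and independent of the flips. Thus $\log\mu=\Ent(Y\mid X)=d\beta(1/k)+\log k$.
\end{proof}

We next compare the two potentials.

\begin{proposition}\label{prop:gamma}
Every switching DAG has a flow with $F=N/\Delta$ and $\mu\ge\gamma^{1/N}/\Delta$.
\end{proposition}

\begin{proof}
For each of the $\gamma$ permutations, choose a partition of the arcs that realizes it, and let it contribute weight $1/(\Delta\gamma)$ to each of its $N$ paths. At most $\Delta$ paths of a partition meet a non-output node, so this is a flow of size $N/\Delta$. Its random path is obtained by choosing independently a uniform realizable permutation $\rho$ and a uniform first arc $J\in[N]$. Then
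\[
I(X;Y)\le I(J;\rho(J))=\log N-\frac1N\sum_{j=1}^N\Ent(\rho(j))\le\log N-\frac{\log\gamma}N.\qedhere
\]
\end{proof}

There is no converse: the complete bipartite DAG with $n$ inputs and $n$ outputs has $\gamma=1$ and a flow with $\mu=F=n$.

For $N\ge\Delta p$, Proposition~\ref{prop:gamma} and Theorem~\ref{thm:potential}(a), with $W=U/\Delta$, give $H\ge\log(\gamma/U^N)/(\Delta p\log(eN/(\Delta p)))$. To recover~\eqref{eq:bss} exactly, we apply to traces the count of placements in~\cite[Lemmas~3 and~4]{BSS}. The difference is that several paths may share a message, and that the number of paths at a processor depends on the partition.

\begin{proof}[Proof of Theorem~\ref{thm:switching}]
If $\Delta=1$, then $\gamma=1$ and the bound is trivial, so let $\Delta\ge2$. Given a partition of the arcs, number its paths by their first arcs. Place each path $\pi$ on $A(\pi)$ at time $0$, and at each time $s\in S(\pi)$ move it to the receiver of the message it uses in slot $s$. This defines a \emph{placement}, a map from $[N]$ to the processors, for each time $0,\dots,H$. Since inputs are not replicated, all partitions have the same placement at time $0$.

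At time $H$, each path $\pi$ is on $B(\pi)$. Let $U_i\le U$ be the total in-degree of the outputs delivered by processor $i$. One final placement is compatible with at most $\prod_iU_i!\le\prod_i(U!)^{U_i/U}=(U!)^{N/U}$ permutations. Hence at least $\gamma/(U!)^{N/U}$ final placements occur.

Fix a placement at time $s-1$, with $t_i$ paths on processor $i$. The next placement is determined by specifying, for each processor, which of its paths use the message it sends in slot $s$. At most $\Delta$ paths of a partition can use one message. So there are at most $\prod_ic(t_i)$ possibilities, where $c(t)=\sum_{a=0}^{\Delta}\binom ta$.

Let $\psi(t)=t/e$ for $0\le t\le e$ and $\psi(t)=\ln t$ for $t\ge e$. This function is concave and at least $\ln t$. We claim that $\ln c(t)\le\Delta\psi(t)$ for all integers $t\ge0$. This is clear for $t=0$, and for $t=1$ it follows from $\ln2<2/e$. For $t\ge2$, every nonempty subset of $[t]$ with at most $\Delta$ elements is the set of entries of a sequence in $[t]^\Delta$, and $\{1,2\}$ arises from at least two sequences. Thus $c(t)\le t^\Delta$, proving the claim.

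By concavity, $\prod_ic(t_i)\le\exp(\Delta p\,\psi(N/p))$. Taking the product over the $H$ slots,
\[
\gamma/(U!)^{N/U}\le\exp\bigl(H\Delta p\,\psi(N/p)\bigr).
\]
The two branches of $\psi$ give the two cases of~\eqref{eq:bss}.
\end{proof}

\section{The Mixing Length Technique}\label{sec:length}

A trace has to descend from height $L$ to height $0$, and on average it can change processor at most $H/k$ times. If $L$ is much larger than $H$, it must make long descents within single processors. After a descent of $D$, the path is spread over at least $D$ nodes, so the message by which the trace leaves is unlikely to be among the few that the processor received most recently. A long descent in height thus tends to force a long step back in time.

Where a descent ends depends on both the path and the algorithm. To handle this, we fix a height $\theta$, study the descent in progress at that height, and then integrate over $\theta$.

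Assume the hypotheses of Theorem~\ref{thm:length}, and let $\lambda$ be as in Definition~\ref{def:length}. For each processor, give the inputs it initially holds distinct fictitious slots among $0,-1,\dots,1-q$. Now at most one node \emph{arrives} at each processor in each slot, either as an input or in a message.

Let $\pi$ be a path of positive weight that uses $R=R(\pi)$ messages. Let their slots be $s_1>\dots>s_R$, and let $u_1,\dots,u_R$ be the nodes they carry. Let $u_0$ be the output of $\pi$, with $s_0=H+1$, and let $u_{R+1}$ be its input, with $s_{R+1}$ the slot of this input at $A(\pi)$. The messages cut the trace into $R+1$ \emph{stays}. The $i$-th stay takes place at one processor $Q_i$, at which $u_i$ arrives in slot $s_i$. Its \emph{duration} and \emph{drop} are
\[
\tau_i=s_{i-1}-s_i\ge1,\qquad D_i=\lambda(u_{i-1})-\lambda(u_i)\ge0.
\]
We have
\begin{equation}\label{eq:budget}
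\sum_iD_i=L,\qquad\sum_i\tau_i\le H+q,\qquad k\,\mathbb E[R(\Pi)]\le H.
\end{equation}
The first two sums telescope. The last inequality holds because $R\le H$ always, and $\mathbb E[R(\Pi)]\le pH/F$ by Lemma~\ref{lem:trace}(iv).

For $\theta\in[0,L)$ there is a unique $i$ with $\lambda(u_i)\le\theta<\lambda(u_{i-1})$. Put $\alpha=\lambda(u_{i-1})-\theta$. We say that $\pi$ is \emph{fast at $\theta$} if
\begin{equation}\label{eq:fast}
\max\{2k,8\tau_i\}<\alpha\le D_i/2.
\end{equation}

\begin{lemma}\label{lem:fast}
For each $\theta\in[0,L)$, the path $\Pi$ is fast at $\theta$ with probability at most $1/4$.
\end{lemma}

\begin{proof}
Let $v$ be the last node of $\Pi$ with $\lambda(v)\le\theta$, and condition on the suffix $\sigma$ of $\Pi$ that starts at $v$. All later nodes of $\sigma$ have height above $\theta$, so the conditioning event is exactly that $\Pi$ ends with $\sigma$. Also, $\lambda(v)>\theta-k$ by the first property in Definition~\ref{def:length}.

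The messages used before the trace first reaches $v$ are precisely those that carry $u_1,\dots,u_{i-1}$. By Lemma~\ref{lem:trace}(iii), the suffix $\sigma$ therefore determines $i$, $u_{i-1}$, $s_{i-1}$, $Q_i$, and $\alpha$. If $\alpha\le2k$, the path is not fast, so assume $\alpha>2k$.

Let $K$ be the set of nodes of height at most $\theta-\alpha$ that arrive at $Q_i$ in one of the $\lfloor\alpha/8\rfloor$ slots immediately preceding $s_{i-1}$. This set is determined by $\sigma$, and $|K|\le\alpha/8$. If $\Pi$ is fast at $\theta$, then $\tau_i<\alpha/8$ and $\lambda(u_i)=\theta+\alpha-D_i\le\theta-\alpha$. Hence $u_i\in K$, and $\Pi$ meets $K$.

Every $u\in K$ satisfies $\lambda(v)-\lambda(u)>\alpha-k>\alpha/2>k$. By the second property in Definition~\ref{def:length}, it lies on $\Pi$ with conditional probability at most $2/\alpha$. A union bound gives $(\alpha/8)(2/\alpha)=1/4$.
\end{proof}

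\begin{proof}[Proof of Theorem~\ref{thm:length}]
Fix a path of positive weight. As $\theta$ ranges over $[\lambda(u_i),\lambda(u_{i-1}))$, the quantity $\alpha$ ranges over $(0,D_i]$. So~\eqref{eq:fast} holds on a subset of this interval of measure at least $D_i/2-2k-8\tau_i$. By~\eqref{eq:budget}, the heights at which the path is fast have total measure at least
\[
L/2-2k(R+1)-8(H+q).
\]
For the random path $\Pi$, Lemma~\ref{lem:fast} shows that the expected measure is at most $L/4$. Using~\eqref{eq:budget} again,
\[
L/4\le2H+2k+8(H+q).
\]
Finally, $k\le q$, because $q\ge1$ and $F$ is at most the number of inputs, which is at most $pq$. Hence $L\le40(H+q)$.
\end{proof}

\section{Applications}\label{sec:applications}

As in~\cite{BSS}, a comparator or a two-way switch is represented by two nodes with the same two predecessors, one node for each of its results. A setting of the switches then gives a system of node-disjoint paths.

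\subsection{Merging and Cyclic Shift Networks}

A \emph{shifter} is a DAG with $n$ inputs and $n$ outputs, both numbered modulo $n$, such that for every $s$ there are node-disjoint paths joining each input $i$ to output $i+s$. Examples are all networks of switches that realize the cyclic shifts, all sorting networks, and the FFT~\cite[proof of Lemma~7]{BSS}.

A \emph{merger} is a circuit with $n=2m$ inputs that outputs in sorted order any distinct keys $x_1<\dots<x_m$ and $y_1<\dots<y_m$, and in which every gate returns one of its operands. Fan-in and fan-out are unrestricted. Merging networks and min/max circuits that merge are examples.

\begin{lemma}\label{lem:systems}
Let $G$ be a shifter or a merger with $n$ inputs.
\begin{enumerate}
\item[(i)] If inputs are not replicated and no processor holds more than $n/2$ of them, then $G$ has a flow of remote paths with $F\ge n/8$ and $\mu\ge n/64$.
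\item[(ii)] For every integer $1\le w<n/2$, $G$ has a flow with $F\ge n-2w$ and $\mu\ge Fw/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first obtain path systems for a merger, in the manner of~\cite{PippengerV76}. On distinct keys, follow each output back through predecessors that hold the same key. This joins each input to the output given by its rank. The paths are node-disjoint, since they carry different keys.

Apply this to the keys $x_i=i$ and $y_j=j-s+1/2$, for each of the $n$ integers $s$ with $1-m\le s\le m$. In system $s$,
\begin{equation}\label{eq:ranks}
\begin{aligned}
x_i&\text{ goes to output } i+(i+s-1)&&\text{if }0\le i+s-1\le m,\\
y_j&\text{ goes to output } j+(j-s)&&\text{if }0\le j-s\le m.
\end{aligned}
\end{equation}
Keep only the paths listed in~\eqref{eq:ranks}. Over all $s$, each of $x_i$ and $y_i$ is joined exactly once to each of the outputs $i,\dots,i+m$. So output $z$ is joined to $2\min\{z,n+1-z\}$ inputs.

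(i) In a merger, at most $m$ of the inputs joined to $z$ belong to the processor that delivers $z$. The number of remote paths is thus at least $2\sum_{z=1}^m\max\{0,2z-m\}\ge m^2/2=n^2/8$. In a shifter, the $n$ systems join each input-output pair exactly once, and at least $n^2/2$ paths are remote. In both cases, give each remote path weight $1/n$. Then $F\ge n/8$, and $(X,Y)$ is uniform on $nF$ pairs. Hence $I(X;Y)\le2\log n-\log(nF)$, and $\mu\ge F^2/n\ge n/64$.

(ii) Use the systems $s=0,\dots,w-1$, with weight $1/w$ per path. In a shifter, keep all their paths. In a merger, keep those from the $x_i$ with $i\le m-w$ and from the $y_j$ with $j>w$, all of which are listed in~\eqref{eq:ranks}. Then $F\ge n-2w$, and each input kept reaches $w$ different outputs. So $I(X;Y)=\Ent(Y)-\log w\le\log(n/w)$.
\end{proof}

\begin{theorem}\label{thm:merge}
Let $\A$ evaluate a shifter or a merger with $n$ inputs, possibly with recomputation, on a BSP with $2\le p\le n$ processors.
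\begin{enumerate}
\item[(i)] If inputs are not replicated and no processor initially holds more than $n/2$ of them, then
\[
H_\A\ge\frac{n\log(n/64)}{16\,p\log(en/p)}.
\]
\item[(ii)] If each processor initially holds $O(n/p)$ inputs, which may be replicated, then, as $p\to\infty$,
\[
H_\A\ge(1-o(1))\,\frac{n\log p}{p\log(en/p)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Every flow has $F\le n$, so $k=\max\{1,F/p\}$ satisfies $k/\log(ek)\ge F/(p\log(en/p))$. Part (i) follows from Corollary~\ref{cor:remote} and Lemma~\ref{lem:systems}(i).

For part (ii), take $w=\lceil n/\log p\rceil$ in Lemma~\ref{lem:systems}(ii). Then $F=(1-o(1))n$, and hypothesis (b) of Theorem~\ref{thm:potential} holds with $W=O(n/p)$. Thus $\log(\mu/W)\ge\log p-\log\log p-O(1)$, and the bound follows.
\end{proof}

The leading constant in (ii) is optimal for both classes. The FFT and Batcher's bitonic merger~\cite{Batcher68} have isomorphic DAGs. For powers of two $p\le n/2$, the usual schedule~\cite{Valiant90} evaluates $\log(n/p)$ levels between redistributions and has $H\le(n/p)\lceil\log p/\log(n/p)\rceil$. This matches (ii) within a factor $1+o(1)$ when $n/p\to\infty$ and $\log(n/p)=o(\log p)$. In that range, bound~\eqref{eq:bss} gives half as much for the FFT.

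\subsection{Networks of Butterfly Stages}

Let $n=2^d$, and let $a_1,\dots,a_T$ be nonzero vectors of $\mathbb F_2^d$, called \emph{masks}. The DAG $G(a_1,\dots,a_T)$ has nodes $\node{w,l}$, for $w\in\mathbb F_2^d$ and $0\le l\le T$. For $l\ge1$, the predecessors of $\node{w,l}$ are $\node{w,l-1}$ and $\node{w+a_l,l-1}$. The DAG is connected exactly when the masks span $\mathbb F_2^d$.

Let $r(i,j)$ be the rank of $a_{i+1},\dots,a_j$. For $k\ge1$, set $C_k(0)=0$ and
\[
C_k(l)=\min_{0=l_0<l_1<\dots<l_t=l}\ \sum_{i=1}^t\max\bigl\{k,\,2^{r(l_{i-1},l_i)}\bigr\}.
\]
In words, we cut the sequence of masks into any number of segments, and pay for each segment the size of its span, with a minimum charge of $k$.

\begin{theorem}\label{thm:xor}
Let the masks span $\mathbb F_2^d$, let $p$ be a power of two with $2\le p\le n$, and let $C=C_{n/p}(T)$.
\begin{enumerate}
\item[(i)] Some algorithm evaluates $G(a_1,\dots,a_T)$ without recomputation, starting from $n/p$ inputs per processor, with $H\le2C$.
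\item[(ii)] If inputs are not replicated and no processor initially holds more than $n/2$ of them, then every algorithm, with or without recomputation, has $H\ge C/240$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $k=n/p$.

(i) We use the standard strategy of redistributing the data between local phases~\cite{Valiant90,IonescuS97}. Take an optimal sequence of segments, with costs $c_1,\dots,c_t$, and put $c_0=k\le c_1$. For segment $i$, choose a subspace of size $c_i$ that contains its masks. Assign its $n/c_i\le p$ cosets to distinct processors. A processor that holds the values of its coset at level $l_{i-1}$ can evaluate the coset up to level $l_i$ without communication. The redistribution before segment $i$ has degree at most $\max\{c_{i-1},c_i\}$, and these degrees sum to at most $2C$.

(ii) Give every path weight $2^{-T}$. This is a flow of size $n$. Given any suffix of $\Pi$ that starts at $\node{w,j}$, the node of $\Pi$ at a level $i<j$ is uniform over the $2^{r(i,j)}$ nodes whose first coordinate lies in $w+\operatorname{span}(a_{i+1},\dots,a_j)$.

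Set $\lambda(\node{w,l})=C_k(l)/2$. By truncating a sequence of segments, and by appending one segment, we obtain
\[
0\le C_k(j)-C_k(i)\le\max\{k,2^{r(i,j)}\}\qquad(i<j).
\]
Along an arc, $\lambda$ therefore grows by at most $\max\{k,2\}/2\le k$. If the heights of levels $i<j$ differ by $D>k$, the same inequality gives $2^{r(i,j)}\ge D$. So the flow has mixing length $C/2$ at scale $k$. If $q$ is the largest number of inputs on one processor, Theorem~\ref{thm:length} gives
\[
H+q\ge C/80.
\]

It remains to bound $q$, which we do by the cut argument of~\cite{Vuillemin83} and~\cite[Theorem~2]{BSS}. Since the masks span $\mathbb F_2^d$, each input-output pair is joined by weight exactly $1/n$. Let $P$ hold $q$ inputs and deliver $z$ outputs. The remote paths that start at $P$ weigh $q(n-z)/n$, and those that end at $P$ weigh $z(n-q)/n$. By Lemma~\ref{lem:trace}(iv), both weights are at most $H$. If $z\le n/2$, the first is at least $q/2$. Otherwise, the second is at least $(n-q)/2\ge q/2$. Hence $q\le2H$, and $3H\ge C/80$.
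\end{proof}

Thus, on this class, recomputation saves at most a constant factor, and the complexity can be read off the sequence of masks.

\begin{corollary}
Let $2\le p\le n$ be powers of two, and consider algorithms with unreplicated inputs, at most $n/2$ of them on any processor. With or without recomputation, the optimal BSP communication complexities of the bitonic and of the periodic balanced sorting networks are given by~\eqref{eq:sorters}.
\end{corollary}

\begin{proof}
Let $k=n/p$ and $\kappa=\log(2k)$, so that $1\le\kappa\le d$ and $d-\kappa+1=\log p$. Let $e_1,\dots,e_d$ be the unit vectors. By Theorem~\ref{thm:xor}, it suffices to estimate $C$.

The bitonic network~\cite{Batcher68} has phases $s=1,\dots,d$, and phase $s$ has masks $e_s,\dots,e_1$. The phases before phase $\kappa$ fit in one segment of cost $k$. Each of the last $\log p$ phases can be cut into at most $2d/\kappa$ segments of cost at most $2k$. Hence $C\le k+4kd\log p/\kappa$.

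For the lower bound, restrict an optimal sequence of segments to the last $\log p$ phases, which does not increase its cost. These phases contain at least $(d\log p)/2$ masks. Consider a segment of rank $r$, and let $j=\max\{0,r-\kappa\}$. Any phase it contains entirely has its index in $[\kappa,r]$. So the segment meets at most $j+3$ phases, each in at most $r$ masks. Its length is at most
\[
(\kappa+j)(j+3)\le\kappa(j+1)(j+3)\le4\kappa2^j,
\]
while its cost is at least $k2^j$. The cost per mask is therefore at least $k/(4\kappa)$, and $C\ge kd\log p/(8\kappa)$.

The periodic balanced network~\cite{Dowd89} repeats $d$ times the independent masks $e_1+\dots+e_s$, for $s=d,\dots,1$. A segment of length $t$ thus has rank $\min\{t,d\}$. Using either one segment or segments of length at most $\kappa$, we get $C\le\min\{n,4kd^2/\kappa\}$. Conversely, a segment of length at least $d$ costs $n$. A segment of length $t<d$ costs $\max\{k,2^t\}\ge kt/\kappa$: this is clear for $t\le\kappa$, and for $t\ge\kappa$ we have $2^t/t\ge2^\kappa/\kappa$. Hence $C\ge\min\{n,kd^2/\kappa\}$.
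\end{proof}

The term $n$ in~\eqref{eq:sorters} reflects the option of gathering all the data on one processor. The balance hypothesis of~\cite[Theorem~6]{BSS} excludes this option.

\section{The Mixing Potential in a Parallel I/O Model}\label{sec:io}

The parallel I/O model of~\cite{BSS} has $p$ synchronous processors, each with a local memory of $M$ words, and a shared memory in which the inputs initially reside. A word holds the value of one node. In each step, either all processors operate locally, or each reads one shared word, or each writes one. The bound of~\cite[Theorem~7]{BSS} for this model assumes a switching DAG and no recomputation. The following analogue needs neither.

\begin{theorem}\label{thm:io}
If a DAG has a flow of size $F\ge p$ and mixing potential $\mu$, then any evaluation in the parallel I/O model, possibly with recomputation, takes at least
\[
\frac{F\log\mu}{p\log(e\min\{M,F/p\})}
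\]
read steps.
\end{theorem}

\begin{proof}
Fix one evaluation of each output. Trace a path backward through memory words, starting from the operand of that evaluation that lies on the path. From a copied value, pass to the word it was copied from. From a computed value, pass to the operand that lies on the path. The trace ends in a shared word that initially holds the input of the path.

Let there be $Q$ read steps, and let $b_t\in\{0,1\}$ indicate whether the trace of $\Pi$ follows a read in the $t$-th of them. Let $Z_t$ be the location of the trace just after that step: a processor, a shared address, or a special symbol if the chosen evaluation of $Y$ has already taken place.

Going back in time, a trace in a shared word stays there until the step that wrote the word, and then moves to the writer. A trace at a processor stays there until a read step with $b_t=1$, and then moves to the address read. Hence $(Y,b_{t+1},\dots,b_Q)$ determines $Z_t$, and $(Y,b_1,\dots,b_Q)$ determines $X$. Each input carries weight at most $1$, so $\Ent(X)\ge\log F$. By the chain rule,
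\[
\log\mu\le\Ent(X\mid Y)\le\sum_{t=1}^Q\Ent(b_t\mid Z_t).
\]

Fix $t$, and let $w_i$ be the weight of the paths located at processor $i$. Each word accounts for weight at most $1$. Thus $w_i\le M$, and the paths at processor $i$ with $b_t=1$ weigh at most $1$. At locations other than processors, $b_t=0$. Let $\varphi(w)=w\beta(1/w)$ and $\varphi(0)=0$. This function is concave, as $\beta$ is, and it is nondecreasing. Since $\sum_iw_i\le F$, inequality~\eqref{eq:beta} gives
\[
F\,\Ent(b_t\mid Z_t)\le\sum_i\varphi(w_i)\le p\,\varphi(\min\{M,F/p\})\le p\log(e\min\{M,F/p\}).
\]
Summing over $t$ completes the proof.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Following paths backward from the outputs gives lower bounds that are unaffected by recomputation and need no condition on degrees. The mixing potential gives sharp constants for shifters and mergers, and the mixing length gives the order of the communication complexity for connected networks of butterfly stages.

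Several questions remain. The conjectures of~\cite{BSS} on the value of $\gamma$ for merging and cyclic shift networks are still of combinatorial interest, although the communication bounds no longer depend on them. It would be useful to know for which other classes of DAGs Theorem~\ref{thm:length} is tight, and to narrow the gap between the constants in Theorem~\ref{thm:xor}. Finally, all our bounds assume that messages carry values of nodes, and they do not cover algorithms that send encodings of several values.

\end{document}
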